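\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{aspt}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PDS}{\mathrm{PDS}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{Noisy Inlier Recovery for Robust Registration\\ Is Equivalent to Planted Dense Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

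\begin{abstract}
We observe $n$ pairs of Gaussian points in $\reals^d$. In $k$ unknown pairs, the inliers, the two points have correlation $\rho$ after a common unknown rotation. In the other pairs they are independent. Wu, Khoo and Wang compared the search for inliers to the planted clique problem and asked how many outliers can be tolerated. We turn this comparison into an equivalence. For $d\gtrsim n$, and for all $k$ and $\rho$, we give polynomial-time reductions in both directions between this model and the planted dense subgraph model with edge bias $\rho^2$. Each reduction keeps track of the hidden set, loses a factor $\log^2n$ in the signal, and has vanishing error in total variation. As a consequence, for $\rho=1/\log n$ the planted clique conjecture rules out every polynomial-time method when $k=o(\sqrt n)$, although polylogarithmically many inliers suffice statistically. Row sums of the Gram-matrix overlap attain this barrier up to logarithmic factors. The statistical and computational exponents at polynomially small correlation also transfer from graphs to registration.
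\end{abstract}

\section{Introduction}
Aligning two point sets by a rotation is easy when the correspondences are correct. With outliers, the main task is to decide which correspondences to trust, and much work has gone into doing this efficiently (see, e.g., \cite{YC}). Wu, Khoo and Wang \cite{WKW} proposed to compare the two sets through the Hadamard product $H=(X^\top X)\circ(Y^\top Y)$ of their Gram matrices. When the dimension $d$ is comparable to the sample size $n$, they showed that the row sums of $H$ find the inliers once there are order $\sqrt{n\log n}$ of them. They described the task as a variant of planted clique, where $\sqrt n$ is the best known threshold for efficient algorithms \cite{AKS}.

Is $\sqrt n$ a barrier for registration, or can the geometry of the data be used to beat it? The question concerns noisy data, since without noise the inliers are the indices with $\|X_i\|=\|Y_i\|$. The analogy with graphs does not answer it. The entries of a Gram matrix look independent in total variation only when $d\gg n^3$ \cite{BDER,JL}. Even the block of the $k$ inliers needs $d\gg k^3$, which fails at $k\approx\sqrt n$ and $d\asymp n$.

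We show that, computationally, the geometry neither helps nor hurts. There are two main results, both valid for $d\gtrsim n$.
\begin{itemize}
\item \emph{Graphs reduce to point sets} (Theorem \ref{thm:forward}). A graph with a planted dense subgraph can be turned into a Gaussian registration instance whose inliers are the planted vertices. The reduction couples these points through one Haar rotation and leaves all other pairs independent, without knowing which are which. This gives planted clique hardness below $\sqrt n$ inliers.
\item \emph{Point sets reduce to graphs} (Theorem \ref{thm:reverse}). A randomized version of the overlap matrix $H$ is, up to vanishing total variation, a planted dense subgraph instance with independent edges. Hence an algorithm for either problem, of any running time, gives one for the other.
\end{itemize}

To our knowledge, no lower bound against general polynomial-time algorithms was known for this model. The closest reductions concern spiked covariance matrices. Brennan and Bresler \cite{BB19} map planted clique to such matrices, in part through the comparison of \cite{BDER}. Bresler and Harbuzova \cite{BH} remove Wishart dependence by Gram--Schmidt orthogonalization. In those models the signal is a rank-one spike. In ours, each point set is exactly standard Gaussian, and the signal lies only in the dependence between the two. Procrustes matching \cite{NSX} also has an unknown rotation, but it hides a permutation and has no outliers.

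We use several known devices: Gaussianization and splitting of matrix entries \cite{MW,BBH18}, planting a diagonal by padding \cite{BBH19}, and whitening by complementary noise \cite{BB20}. We also use the probability flow of a diffusion \cite{Song} and Schwinger--Dyson equations for a Haar matrix in an external field \cite{BG}. The new steps are a low-degree polynomial transport to the inlier law, its evaluation on an unknown index set, and a whitening of the two Gram matrices in opposite directions.

Section \ref{sec:model} defines the two models. Sections \ref{sec:forward} and \ref{sec:reverse} present the reductions and their consequences, and Section \ref{sec:conclusion} states what remains open. The longer proofs are in the appendices.

\subsection{Notation}
For a matrix $M$, we write $M_j$ for its $j$-th column and $M_{<j}$ for its first $j-1$ columns. Its spectral, Frobenius and largest-entry norms are $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$. The matrix $M^G$ equals $M$ on $G\times G$ and is zero elsewhere. A \emph{standard} matrix has independent $\cN(0,1)$ entries. We fix $\gamma>0$ and always assume that $d\ge\gamma n$ and that $n$ is large. Constants depend only on $\gamma$, and ``w.h.p.'' means with probability $1-O(n^{-10})$. Standard Gaussian norm and tail bounds are taken from \cite{V}. Polynomial time means polynomial in $n$ and $d$, with real arithmetic and Gaussian sampling, as in \cite{BBH19}.

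\section{Model Setting}\label{sec:model}
We add Gaussian noise to the model of \cite{WKW}.

\begin{aspt}\label{aspt}
Let $G\subset[n]$, $\rho\in(0,1]$ and $s=\rho^2$. Let $X,Z\in\reals^{d\times n}$ be standard and let $R$ be a Haar orthogonal matrix, all independent. We observe $X$ and $Y$, where
\[
Y_i=\rho RX_i+\sqrt{1-\rho^2}\,Z_i\quad(i\in G),\qquad Y_i=Z_i\quad(i\notin G).
\]
The law of $(X,Y)$ is denoted by $\Reg_n(G,s)$.
\end{aspt}

A fixed unknown $R$ becomes Haar once $Y$ is rotated at random, so the prior on $R$ is no restriction.

\begin{defn}
For $\mu\in(0,1]$, $\PDS_n(G,\mu)$ is the law of independent signs $h_{ij}=h_{ji}\in\{\pm1\}$, $i<j$, with mean $\mu$ if $i,j\in G$ and mean zero otherwise. The case $\mu=1$ is planted clique.
\end{defn}

In both models, $k$ and the signal strength are known. \emph{Recovery} asks for $G$ exactly when $G$ is a uniform $k$-subset. \emph{Detection} asks to distinguish this case from $G=\emptyset$. Our reductions treat $|G|=k$ and $G=\emptyset$ together. The \emph{planted clique conjecture} states that, for $\mu=1$ and $k=o(\sqrt n)$, the two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.

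A strong signal is found by row sums. The following is the argument of \cite{WKW}, with the diagonal removed and noise allowed.

\begin{lem}\label{lem:rows}
There is a constant $C_0$ such that the following hold w.h.p.\ when $|G|\in\{0,k\}$. If $k\mu\ge C_0\sqrt{n\log n}$, then $G=\{i:\sum_{j\ne i}h_{ij}\ge k\mu/2\}$. If $ks\ge C_0\sqrt{n\log n}$, then $G=\{i:d^{-1}\sum_{j\ne i}H_{ij}\ge ks/2\}$.
\end{lem}
\begin{proof}
The first claim is Hoeffding's inequality. For the second, condition on $R,X_i,Y_i$. The variables $H_{ij}/d$, $j\ne i$, are then independent, with sub-exponential norm at most $C\|X_i\|\|Y_i\|/d$ and mean $\rho\langle Y_i,RX_i\rangle1_{j\in G}/d$. W.h.p.\ this norm is bounded and $\langle Y_i,RX_i\rangle/d=\rho1_{i\in G}+O(\sqrt{\log n/d})$. By Bernstein's inequality, the row sum is $ks1_{i\in G}+O(\sqrt{n\log n})$.
\end{proof}

Above these thresholds a reduction can find $G$ and draw a fresh instance. The work lies below them.

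We often \emph{split} a variable $z\sim\cN(m,1)$ into $r$ independent $\cN(m/\sqrt r,1)$ variables. To do so, append $r-1$ fresh standard normals and apply an orthogonal matrix whose first column is constant and positive.

\section{From Graphs to Point Sets}\label{sec:forward}

\subsection{Reduction Algorithm with Masked Products}
Suppose first that $G$ is known, and let $X,U\in\reals^{d\times k}$ be independent standard matrices. Put $a=X^\top X/d-I$ and $u=U^\top U/d-I$. Lemma \ref{lem:transport} gives coefficients $p_0,\dots,p_6$ such that, for
\begin{equation}\label{eq:P}
P=\Big(1+p_0\frac kd\Big)I+p_1a+p_2u+p_3a^2+p_4au+p_5ua+p_6u^2,
\end{equation}
the pair $(X,UP)$ is very close to a sample of $k$ inliers. No rotation appears in this formula. It remains to multiply by the $G\times G$ blocks of known matrices without knowing $G$.

The graph makes this possible. Lemma \ref{lem:gauss} pads it to $2n$ vertices and converts it into ten independent matrices of the form
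\begin{equation}\label{eq:A}
A=\nu\one_G\one_G^\top+\text{a standard matrix},\qquad \nu=C_1s\sqrt{\log n},
\end{equation}
where $C_1$ is a large constant and $G$ now denotes the relabeled set. Let $W\in\reals^{d\times2n}$ and $T\in\reals^{2n\times2n}$ satisfy $\|W\|\|T\|_{\max}\le\nu/3$. Take an unused copy of $A$ and fresh standard vectors $g_j$. Define the \emph{masked product} column by column:
\[
\Mul(W,T)_j=J_jA_j+(I/9-J_jJ_j^\top)^{1/2}g_j,\qquad J_j=\nu^{-1}W\operatorname{diag}(T_j).
\]
Computing the mean and covariance of each column gives
\begin{equation}\label{eq:mul}
\Mul(W,T)=WT^G+\tfrac13Z,\qquad Z\text{ standard and independent of the past}.
\end{equation}
For the first term of \eqref{eq:P} we use the matrix $\Mul_0$ with columns
\[
w_j\,\frac{\one^\top A_j}{\sqrt{2n}}+(I/9-w_jw_j^\top)^{1/2}g_j,\qquad w_j=\frac{p_0\sqrt{2n}}{\nu d}\,U_j .
\]
If all $\|w_j\|\le1/3$, then in the same way $\Mul_0=p_0(k/d)\,UI^G+\frac13Z$.

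Quadratic terms need two nested products. The noise of the inner product then passes through the outer one and acquires a covariance that depends on $G$. The terms involving $\omega$ in Algorithm \ref{alg:forward} cancel this covariance to leading order.

\begin{algorithm}[htb]
\caption{From a Graph to Two Point Sets.}\label{alg:forward}
\begin{algorithmic}[1]
\Require Signs $h$; parameters $k,d,\mu$. Set $s=\mu/\log^2n$ and $\omega=3-2\sqrt2$.
\State If $k\mu\ge C_0\sqrt{n\log n}$, find $\hat G$ by Lemma \ref{lem:rows}, draw a uniform injection $\sigma:[n]\to[2n]$, and return $\sigma$ and a sample of $\Reg_{2n}(\sigma(\hat G),s)$.
\State Obtain $\sigma$ and ten matrices \eqref{eq:A} from Lemma \ref{lem:gauss}.
\State Draw standard $X,U,Z_0,Z_1,Z_2\in\reals^{d\times2n}$. Set $a=X^\top X/d-I$ and $u=U^\top U/d-I$.
\State With the coefficients of Lemma \ref{lem:transport} at time $2s$, set
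\[
L=p_1a+p_2u,\quad S_1=sa,\quad S_2=su,\quad T_1=(p_3a+p_4u)/s,\quad T_2=(p_5a+p_6u)/s.
\]
\State For $\ell=1,2$, set $F_\ell=\Mul(\Mul(U,S_\ell),T_\ell)+\frac13Z_\ell-\omega\,\Mul(\Mul(Z_\ell,T_\ell),T_\ell)$.
\State Set $\sqrt2\,Y=U+\Mul_0+\Mul(U,L)+F_1+F_2+\frac13\sqrt{3-2\omega^2}\,Z_0$.
\State \Return $\sigma$ and $(X,Y)$. If a norm condition failed, set $Y=U$ instead.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the Reduction and Hardness}

\begin{theorem}\label{thm:forward}
Let $d\ge\gamma n$, $1\le k\le n$, $\mu\in(0,1]$ and $s=\mu/\log^2n$. Run Algorithm \ref{alg:forward} on $h\sim\PDS_n(G,\mu)$, where $|G|\in\{0,k\}$. Let $G'$ be a uniform subset of $[2n]$ of size $|G|$, and given $G'$ let $(X',Y')\sim\Reg_{2n}(G',s)$. Then the laws of $(\sigma(G),X,Y)$ and $(G',X',Y')$ are within total variation distance $C/\sqrt{\log n}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:forward}.
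\end{proof}

\begin{corollary}\label{cor:pc}
Let $d\ge\gamma n$ be polynomial in $n$, and let $\rho\le1/\log n$. A polynomial-time algorithm that recovers $k$ inliers among $2n$ pairs with probability $p$ yields one that finds a planted $k$-clique among $n$ vertices with probability $p-o(1)$. The same holds for detection. Hence, under the planted clique conjecture, if $3\log_2n\le k=o(\sqrt n)$, no polynomial-time algorithm recovers the inliers with probability bounded away from zero.
\end{corollary}
\begin{proof}
Multiply the edge signs by independent signs of mean $\mu=\rho^2\log^2n$. Apply Theorem \ref{thm:forward}, run the algorithm, and undo $\sigma$. When $G=\emptyset$, a clique of size $3\log_2n$ exists with probability $o(1)$. So checking whether the recovered set is a $k$-clique gives a test.
\end{proof}

At $\rho=1/\log n$, row sums succeed for $k\ge C_0\sqrt n\log^{5/2}n$. The barrier is therefore sharp up to logarithmic factors.

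\section{From Point Sets to Graphs}\label{sec:reverse}

\subsection{Reduction Algorithm with a Whitened Overlap}
The entry $H_{ij}/d$ has mean $s$ when $i\ne j$ are both inliers, and mean zero otherwise. The obstacle is the dependence among the entries. Algorithm \ref{alg:reverse} replaces the first Gram matrix by a matrix $\xi$ whose \emph{rows} are white, and the second by a matrix $\eta$ whose \emph{columns} are white. An outlier then owns a row of $\xi$ and a column of $\eta$ that are independent of everything else. These randomize every product $\xi_{ij}\eta_{ij}$ in which it takes part. Only the block of inliers needs further analysis.

Fix $c=c(\gamma)\in(0,1)$ such that a standard $d\times n$ matrix has norm at most $\sqrt{d/2}/c$ w.h.p.

\begin{algorithm}[htb]
\caption{From Two Point Sets to a Graph.}\label{alg:reverse}
\begin{algorithmic}[1]
\Require $X,Y\in\reals^{d\times n}$; parameters $k,s$. Set $\mu=s/\log^2n$ and $\lambda=8/(c^2\log^2n)$.
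\State If $ks\ge C_0\sqrt{n\log n}$, find $\hat G$ by Lemma \ref{lem:rows} and return a sample of $\PDS_n(\hat G,\mu)$.
\State Draw standard $Z',\Xi,\Upsilon\in\reals^{d\times n}$. Replace $Y$ by $(Y+Z')/\sqrt2$.
\State Set $X^\pm=(X\pm\Xi)/\sqrt2$, $Y^\pm=(Y\pm\Upsilon)/\sqrt2$, $\Phi=cX^+/\sqrt d$ and $\Psi=cY^+/\sqrt d$.
\State If $\|\Phi\|^2>1/2$ or $\|\Psi\|^2>1/2$, return independent fair signs.
\State Set $\xi=(X^-)^\top\Phi+N$, where $N$ has independent $\cN(0,I-\Phi^\top\Phi)$ rows.
\State Set $\eta=\Psi^\top Y^-+N'$, where $N'$ has independent $\cN(0,I-\Psi^\top\Psi)$ columns.
\State \Return independent signs $h_{ij}$, $i<j$, whose means are $\lambda\xi_{ij}\eta_{ij}$ clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the Reduction and the Phase Diagram}

\begin{theorem}\label{thm:reverse}
Let $d\ge\gamma n$, $1\le k\le n$, $s\in(0,1]$ and $\mu=s/\log^2n$. If $(X,Y)\sim\Reg_n(G,s)$ with $|G|\in\{0,k\}$, then the output of Algorithm \ref{alg:reverse} is within total variation distance $C/\log n$ of $\PDS_n(G,\mu)$.
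\end{theorem}
\begin{proof}
See Appendix \ref{app:reverse}.
\end{proof}

\begin{corollary}\label{cor:phase}
Let $d\ge\gamma n$ be polynomial in $n$. Consider parameter sequences with $k=n^{\beta+o(1)}$ and $\rho^2=n^{-\alpha+o(1)}$, where $\alpha,\beta\in(0,1)$. Success means error probability $o(1)$.
\begin{enumerate}
\item[i)] With unlimited time, recovery is possible if $\beta>2\alpha$ and impossible if $\beta<2\alpha$.
\item[ii)] Detection takes polynomial time if $\beta>(1+\alpha)/2$. If $\alpha<\beta<(1+\alpha)/2$, then under the planted clique conjecture there is a sequence with these exponents along which neither detection nor recovery is possible in polynomial time.
\item[iii)] Row sums recover $G$ if $\beta>1/2+\alpha$. For any $(\alpha,\beta)$, polynomial-time recovery is possible along some sequence with these exponents if and only if the same is true for planted dense subgraph with $\mu=n^{-\alpha+o(1)}$.
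\end{enumerate}
\end{corollary}
\begin{proof}
Part iii) follows from Lemma \ref{lem:rows} and the two theorems.

For i), it suffices by the theorems to treat graphs, where the threshold is known \cite{CX}. (Adding an outlier handles the parity of $n$.) We recall the argument. There are at most $n^{2r}$ $k$-sets that miss $r$ vertices of $G$. By Hoeffding's inequality, each has at least as many edges as $G$ with probability at most $e^{-r(k-1)\mu^2/8}$. So the densest $k$-set is $G$ when $k\mu^2\ge C\log n$. Conversely, reveal all but one vertex of $G$. The graph is within KL divergence $O(k\mu^2)$ of a law that does not depend on the last vertex, so recovery fails when $k\mu^2\to0$.

For ii), counting edges after Algorithm \ref{alg:reverse} succeeds when $k^2\mu/n\to\infty$. For hardness we use the lifting of \cite{BBH18}. Start from a clique of size $k_0\asymp n_0^{(\beta-\alpha)/(1-\alpha)}=o(\sqrt{n_0})$ among $n_0$ vertices, and let $\ell\asymp n_0^{\alpha/(1-\alpha)}$ be an integer. Lemma \ref{lem:gauss} gives a matrix \eqref{eq:A} with $\nu\asymp\log^{-3/2}n_0$. Split each entry into an $\ell\times\ell$ block, keep the signs above the diagonal, and relabel at random. This is a planted dense subgraph instance with $2n_0\ell$ vertices, $k_0\ell$ planted vertices and $\mu\asymp\nu/\ell$. Theorem \ref{thm:forward} now gives the stated exponents, and the inlier set determines the clique.
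\end{proof}

The planted dense subgraph recovery conjecture \cite{HWX} asserts that efficient recovery fails for $\beta<1/2+\alpha$; see \cite{SW} for low-degree evidence. By part iii), the exponent achieved by row sums is optimal for registration exactly when that conjecture holds for these graphs. At $\rho=1/\log n$, the proof of part i) shows that $k\ge C\log^9n$ inliers suffice statistically. The gap in Corollary \ref{cor:pc} thus extends from polylogarithmic $k$ to $\sqrt n$.

\section{Conclusion}\label{sec:conclusion}
For $d\gtrsim n$, noisy inlier recovery and planted dense subgraph are the same computational problem, up to logarithmic factors in the signal. The $\sqrt n$ in \cite{WKW} is the planted clique threshold. The two reductions are unconditional, and only the hardness conclusions use a conjecture.

Two cases remain open. Algorithm \ref{alg:forward} produces correlations up to $1/\log n$, so we do not prove hardness at constant $\rho$. For $d\ll n$, adding outliers to a hard instance gives hardness only for $k=o(\sqrt d)$.

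\appendix

\section{Preliminary Lemmas}

\begin{lem}\label{lem:gauss}
Let $k\mu\le C_0\sqrt{n\log n}$ and $0<\nu\le C_1\mu\log^{-3/2}n$. From $h\sim\PDS_n(G,\mu)$ with $|G|\in\{0,k\}$, one can produce in polynomial time a uniform injection $\sigma:[n]\to[2n]$ and ten $2n\times2n$ matrices with the following property. Up to total variation $C/\sqrt{\log n}$, given $G'=\sigma(G)$ the matrices are independent, and each is $\nu\one_{G'}\one_{G'}^\top$ plus a standard matrix.
\end{lem}
\begin{proof}
Let $\varphi$ be the standard normal density and $\nu_0=\sqrt{20}\,\nu$. Put
\[
f(z)=\big(e^{\nu_0z-\nu_0^2/2}-c_0\big)1\{|z|\le10\sqrt{\log n}\},
\]
with $c_0$ chosen so that $\int f\varphi=0$. Then $c_0=1+O(n^{-40})$ and $\mu_1:=\sup|f|\le C\mu/\log n$. Multiply the edge signs by independent signs of mean $\mu_1/\mu$.

Next we create diagonal entries. Give each vertex $i$ a twin $i'$, with fair signs on all edges at twins. Draw $(h_{ii},h_{i'i'})=(x,y)$ with probability $(1+\mu_1(x-y))/4$. Then $x$ has mean $\mu_1$, and $|\E[y\mid x]|\le2\mu_1$. Relabel the $2n$ vertices uniformly, which defines $\sigma$.

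For $i\notin G$, swapping $i$ and $i'$ at random does not change the joint law of $G'$ and the relabeled signs. It makes their two diagonal entries independent and fair. Condition on $G'$, on its diagonal entries, and on all off-diagonal signs. The other diagonal entries are then independent fair signs, except that $|G|$ of them, in uniformly random positions, have means of size at most $2\mu_1$. Let $O$ be the overlap of two independent draws of these positions. The $\chi^2$-divergence from fair signs is at most
\[
\E(1+4\mu_1^2)^{O}-1\le\exp(4\mu_1^2k^2/n)-1\le C/\log n,
\]
where we compared the hypergeometric law with the binomial. Up to total variation $C/\sqrt{\log n}$, the signs on and above the diagonal are therefore independent, with mean $\mu_1$ on $G'\times G'$ and zero elsewhere.

Replace each such sign $x$ by a draw from the density $\varphi\,(1+xf/\mu_1)$. A fair sign becomes exactly $\cN(0,1)$. A sign of mean $\mu_1$ becomes $\varphi\,(1+f)$, which is within $O(n^{-40})$ of $\cN(\nu_0,1)$. Finally, split each entry into twenty copies to fill positions $(i,j)$ and $(j,i)$ of the ten matrices.
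\end{proof}

In the next two lemmas, $O(x)$ denotes a random matrix whose spectral norm has $L^p$ norm at most $C_px$ for every fixed $p$. This notation is preserved by conditional expectation and is multiplicative.

\begin{lem}\label{lem:post}
Let $1\le m\le d/\gamma$, $t=\rho^2\le1/2$ and $(X,Y)\sim\Reg_m([m],t)$. Put $\delta=\sqrt{m/d}$, $a=X^\top X/d-I$, $b=Y^\top Y/d-I$ and $\bar R=\E[R\mid X,Y]$. Define
\[
Q_t(a,b)=-\frac{a+b+a^2+ab+ba}{1+t}+\frac{t(2+t)}{(1+t)^3}(a+b)^2+\frac{1-t}{(1+t)^2}\,\delta^2I .
\]
Then the following hold.
\begin{enumerate}
\item[i)] $\bar R=O(\rho)$.
\item[ii)] $\bar RX=\rho Y\big(I+a+tQ_t(a,b)\big)+O\big(\rho\sqrt d\,(t\delta^3+1/d)\big)$.
\item[iii)] For each $i$, the $L^2$ norm of $Y_i^\top\bar RX_i/d-\rho$ is at most $C\rho(t\delta^2+d^{-1/2})$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\cE=\E[\,\cdot\mid X,Y]$, $V=RX/\sqrt d$, $\bar Y=Y/\sqrt d$, $K=\bar Y^\top V$ and $\kappa=K-\rho I$. By the bounds for Gaussian sample covariances, $a,b,\kappa=O(\delta)$. Direct computation gives $\E\tr\kappa=0$ and $\E\tr\kappa^2=(tm^2+m)/d$. As functions of the underlying Gaussian entries, both traces have gradients of Euclidean norm $O(1)$. The Gaussian Poincar\'e inequality in $L^p$ then yields
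\begin{equation}\label{eq:traces}
d^{-1}\tr K=\rho\delta^2+O(1/d),\qquad d^{-1}\tr(K\kappa)=t\delta^4+O(1/d).
\end{equation}

\emph{Integration by parts.} The posterior of $R$ has density proportional to $\exp(\frac{\rho d}{1-t}\tr K)$ with respect to Haar measure. Let $\partial_{pq}$ be the derivative along $R\mapsto\exp(\vartheta E_{pq})R$, where $E_{pq}=e_pe_q^\top-e_qe_p^\top$. Then $\partial_{pq}\tr K=(\bar YV^\top-V\bar Y^\top)_{pq}$. By invariance of Haar measure, every smooth matrix function $F(R)$ with $d$ rows satisfies
\[
\cE\Big[\sum_qe_q^\top\partial_{pq}F+\frac{\rho d}{1-t}\,e_p^\top(\bar YV^\top-V\bar Y^\top)F\Big]=0 .
\]
We have $\sum_qe_q^\top E_{pq}=(1-d)e_p^\top$. So the choice $F=R$ gives
\[
(1-1/d)\bar R=\frac{\rho}{1-t}\,\cE\big[(\bar YV^\top-V\bar Y^\top)R\big],
\]
which proves i). For $F=V\kappa^r$ we also use
\[
\sum_qe_q^\top V\kappa^l\,\bar Y^\top E_{pq}V=e_p^\top\big[\bar Y(\kappa^\top)^l(I+a)-\tr(K\kappa^l)V\big].
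\]
Put $V_r=\cE[V\kappa^r]$ and $\kappa_r=\cE[\kappa^r]$, both of which are $O(\delta^r)$. We obtain
\[
V_r=\rho\bar Y(I+a)\kappa_r-\rho V_{r+1}+\frac{1-t}d\,\cE\Big[V\kappa^r+\sum_{l=0}^{r-1}\big(\bar Y(\kappa^\top)^l(I+a)-\tr(K\kappa^l)V\big)\kappa^{r-1-l}\Big].
\]

\emph{Solving the equations.} Let $\varepsilon=t\delta^3+1/d$. Take $r=0,2,1$ in this order, and use i) and \eqref{eq:traces}:
\begin{align}
V_0&=\rho\big(\bar Y(I+a)-V_1\big)+O(\rho/d)=\rho\bar Y+O(\rho\delta),\label{eq:V0}\\
V_2&=\rho\bar Y\kappa_2+O(\rho\delta^3+1/d),\notag\\
V_1&=\bar Y\big[\rho(I+a)\kappa_1-t\kappa_2-t(1-t)\delta^2I\big]+O(\varepsilon).\label{eq:V1}
\end{align}
Note that $\bar Y^\top V_r=\rho\kappa_r+\kappa_{r+1}$. Put $\Delta=(I+b)(I+a)-I=a+b+ba$. Multiplying \eqref{eq:V0} and \eqref{eq:V1} by $\bar Y^\top$ gives
\begin{equation}\label{eq:kappa}
(1+t)\kappa_1=\rho(\Delta-\kappa_2)+O(\rho/d),\qquad(1+t)\kappa_2=\rho\Delta\kappa_1-t(1-t)\delta^2I+O(\varepsilon).
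\end{equation}
It follows that
\[
\kappa_2=\frac t{(1+t)^2}(a+b)^2-\frac{t(1-t)}{1+t}\,\delta^2I+O(\varepsilon).
\]
Substituting \eqref{eq:V1} and \eqref{eq:kappa} into \eqref{eq:V0}, we get
\[
\frac{V_0}\rho=\bar Y\Big[I+a-\frac t{1+t}(I+a)\Delta+\frac{t(2+t)}{1+t}\kappa_2+t(1-t)\delta^2I\Big]+O(\varepsilon).
\]
Inserting the formula for $\kappa_2$ proves ii).

For iii), the quantity in question is $(\kappa_1)_{ii}$, and $\kappa_1=\rho\Delta/(1+t)+O(\rho(t\delta^2+1/d))$. We have $\Delta_{ii}=a_{ii}+b_{ii}+\sum_lb_{il}a_{li}$, with $a_{ii},b_{ii}=O(d^{-1/2})$. Given $R,X_i,Y_i$, the summands with $l\ne i$ are independent, with mean $\rho K_{ii}/d$ and variance $O(d^{-2})$. Since $K_{ii}=\rho+O(d^{-1/2})$, the $L^2$ norm of $\Delta_{ii}$ is at most $C(t\delta^2+d^{-1/2})$.
\end{proof}

\begin{lem}\label{lem:transport}
For $\tau\le1/2$ there are coefficients depending only on $\tau$, with $|p_1|,|p_2|\le C\tau$ and all other $|p_i|\le C\tau^2$, such that the following holds. Let $k\le d/\gamma$, let $X,U\in\reals^{d\times k}$ be independent standard matrices, and let $P$ be given by \eqref{eq:P}. There is a function $Y$ of $(X,U)$ such that $(X,Y)\sim\Reg_k([k],\tau)$ and
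\[
\E\min\{1,\|UP-Y\|_F\}\le C\big(\tau^2k^2/d+\tau\sqrt{k/d}+e^{-d}\big).
\]
\end{lem}
\begin{proof}
\emph{The exact flow.} Fix $X$. The path $Y_t^*=\sqrt t\,RX+\sqrt{1-t}\,Z$ has derivative $(RX/\sqrt t-Y^*_t)/(2(1-t))$. Its law therefore solves the continuity equation with velocity
\[
v_t(y)=\frac{t^{-1/2}\,\E[R\mid X,Y_t^*=y]\,X-y}{2(1-t)}.
\]
The posterior mean is the gradient of $B\mapsto\log\E_Re^{\langle B,R\rangle}$ at $B=\sqrt t\,yX^\top/(1-t)$. This gradient vanishes at zero and has bounded derivative. So $v_t$ is Lipschitz in $y$, uniformly in $t\le1/2$. For such a field, the solution of the continuity equation is transported by the flow \cite[Section 8.1]{AGS}. Thus the solution of $\dot Y_t=v_t(Y_t)$, $Y_0=U$, satisfies $(X,Y_t)\sim\Reg_k([k],t)$. We take $Y=Y_\tau$.

Let $\delta=\sqrt{k/d}$ and
\[
\hat v_t(y)=\frac{y\,\big(a+tQ_t(a,\,y^\top y/d-I)\big)}{2(1-t)}.
\]
Lemma \ref{lem:post} ii) gives
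\begin{equation}\label{eq:verr}
\E\|v_t(Y_t)-\hat v_t(Y_t)\|_F\le C\sqrt{kd}\,(t\delta^3+1/d)=C(tk^2/d+\delta).
\end{equation}

\emph{The polynomial flow.} Regard $a,u$ as noncommuting symmetric symbols of degree one, and $\delta^2$ as a scalar of degree two. Let $P_t$ be the polynomial of degree at most two that solves
\[
\dot P_t=\frac{P_t\big(a+tQ_t(a,\,P_t^\top(I+u)P_t-I)\big)}{2(1-t)},\qquad P_0=I,
\]
after terms of degree three or more are discarded. The constant term stays $I$. The part of degree one is $\frac12\big(ta+(\sqrt{1-t^2}-1)u\big)$. The five coefficients of degree two solve a linear system with bounded coefficients and forcing of size $O(t)$, so they are $O(t^2)$. We take $P=P_\tau$. The system is explicit and does not depend on $k$ or $d$. Solving it to inverse-polynomial relative accuracy takes polynomial time and suffices for our use.

The discarded terms have bounded degree and coefficients of size $O(t)$. Hence $\hat Y_t=UP_t$ satisfies
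\begin{equation}\label{eq:defect}
\E\big\|\tfrac{d}{dt}\hat Y_t-\hat v_t(\hat Y_t)\big\|_F\le C\sqrt{kd}\,t\delta^3=Ctk^2/d.
\end{equation}

\emph{Comparison.} Outside an event of probability $Ce^{-d}$, we have $\|X\|,\|U\|\le C\sqrt d$, and so $\|\hat Y_t\|\le C\sqrt d$ for all $t$. On a spectral ball of radius $C\sqrt d$, the polynomial $\hat v_t$ is then Lipschitz in Frobenius norm, with a constant depending only on $\gamma$. Apply Gr\"onwall's inequality until $\|Y_t-\hat Y_t\|_F$ first reaches $1$. It bounds $\min\{1,\|Y_\tau-\hat Y_\tau\|_F\}$ by $C$ times the integral over $[0,\tau]$ of the two norms in \eqref{eq:verr} and \eqref{eq:defect}. Taking expectations finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:forward}}\label{app:forward}
By Lemma \ref{lem:rows} we may assume $k\mu<C_0\sqrt{n\log n}$, so that
\begin{equation}\label{eq:small}
s^2k^2/d\le C\log^{-3}n .
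\end{equation}
By Lemma \ref{lem:gauss} we may assume that the ten matrices have exactly the law \eqref{eq:A}. We condition on the relabeled set and call it $G$.

Consider an ideal version of the algorithm in which every masked product is replaced by its stated mean plus $\frac13$ times a fresh standard matrix. The real and ideal versions can be coupled to agree until a norm condition fails. In the ideal version, w.h.p.\ the matrices $L,S_\ell,T_\ell$ have entries at most $Cs\sqrt{\log n/d}$ and bounded spectral norms. Also, w.h.p.\ the first argument of every call has norm at most $C\sqrt d$, and $\|w_j\|\le Cs^2/\nu$. These constants do not depend on $C_1$. So all the conditions hold w.h.p.\ once $C_1$ is large, and it suffices to study the ideal version.

Condition on $X,U$ and abbreviate $T=T_\ell^G$. With independent standard matrices $Z^{(1)},\dots,Z^{(4)}$,
\[
F_\ell=US_\ell^GT+\tfrac13\big(Z^{(1)}T+Z^{(2)}\big)+Z_\ell\big(\tfrac13I-\omega T^2\big)-\tfrac\omega3\big(Z^{(3)}T+Z^{(4)}\big).
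\]
The rows of $F_\ell$ are independent Gaussians. Since $T$ is symmetric, their covariance is
\[
\tfrac19(2+\omega^2)I+\tfrac19(1-6\omega+\omega^2)T^2+\omega^2T^4 .
\]
The middle term vanishes for $\omega=3-2\sqrt2$. Adding the remaining terms, we find
\[
\sqrt2\,Y=\hat U+\hat Z .
\]
Here $\hat U$ equals $U$ outside $G$. On $G$ it equals $U_GP$, where $X_G,U_G$ are the columns indexed by $G$ and $P$ is the polynomial \eqref{eq:P} formed from them. The rows of $\hat Z$ are independent $\cN(0,I+E)$, where $E=\omega^2\sum_\ell(T_\ell^G)^4$. If $G=\emptyset$, this is exactly the null law.

Suppose $|G|=k$. Since $E\succeq0$, Pinsker's inequality shows that replacing $\hat Z$ by a standard matrix $Z$ costs at most
\[
\sqrt d\;\E\|E\|_F\le C\sqrt{dk}\,s^4(k/d)^2\le Cs^2k^2/d
\]
in total variation. Two Gaussian laws with identity covariance are within total variation equal to the distance between their means. We may therefore replace $U_GP$ by the matrix $Y^\circ$ of Lemma \ref{lem:transport} with $\tau=2s$, at a further cost $C(s^2k^2/d+s\sqrt{k/d}+e^{-d})$.

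Now $(X_G,Y^\circ)$ consists of inliers with squared correlation $2s$, and the other columns of $X$ and $U$ are independent of them. Adding $Z$ and dividing by $\sqrt2$ gives exactly $\Reg_{2n}(G,s)$. By \eqref{eq:small}, the total error is at most $C/\sqrt{\log n}$. \qed

\section{Proof of Theorem \ref{thm:reverse}}\label{app:reverse}
By Lemma \ref{lem:rows} we may assume $ks<C_0\sqrt{n\log n}$. After the second line of the algorithm, the squared correlation is $t=s/2$. In this proof $\rho=\sqrt t$. Put $\theta=c^2t/4$, so that $\mu=\lambda\theta$.

\medskip\noindent\textbf{Step 1: the outliers.}
Condition on $R,\Phi,\Psi$ and all the inlier vectors, and suppose the norm check passes, as it does w.h.p. For $i\notin G$, the vector $X_i^-$ is still standard and enters only row $i$ of $\xi$. That row is thus $\cN(0,I)$ and independent of all other entries of $\xi$ and $\eta$. The same is true of column $j$ of $\eta$ for $j\notin G$. Every pair $i<j$ not contained in $G$ therefore has its own independent symmetric factor in $\xi_{ij}\eta_{ij}$. Clipping is odd, so these signs are fair, independent, and independent of the $G\times G$ block.

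This settles the case $G=\emptyset$. The conditional law of the $G\times G$ block depends only on the inlier vectors. So from now on we discard the outliers and take $G=[k]$.

\medskip\noindent\textbf{Step 2: one column at a time.}
Reveal the inliers in order. Let $\cF_j$ be generated by everything drawn before step $j$, except $R$. Let $\Omega_j^0\in\cF_j$ be the event that $\|\Phi_{<j}\|^2,\|\Psi_{<j}\|^2\le1/2$. Let $\pi_j$ be the target law of $(h_{ij})_{i<j}$. Outside $\Omega_j^0$, draw this column from $\pi_j$.

On $\Omega_j^0$, put $\Sigma=I-\Phi_{<j}^\top\Phi_{<j}$. Draw $(N'_{ij})_{i<j}\sim\cN(0,I-\Psi_{<j}^\top\Psi_{<j})$. Generate $N_{ij}$, $i\le k$, by Gaussian regression on the earlier entries $N_{i,<j}$ of its row:
\[
N_{ij}=-\Phi_j^\top\Phi_{<j}\Sigma^{-1}N_{i,<j}^\top+\tau_jg_{ij}.
\]
Here the $g_{ij}$ are fresh standard normals, and $\tau_j^2\le1$ is the positive part of the Schur complement. This process has the same law as the algorithm whenever the norm check passes.

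For $i<j$ we can now write
\[
\xi_{ij}=\langle W_i,X_j^+\rangle+\tau_jg_{ij},\qquad W=\frac c{\sqrt d}\big(X^-_{<j}-\Phi_{<j}\Sigma^{-1/2}\Gamma\big),\qquad\Gamma_i=\Sigma^{-1/2}N_{i,<j}^\top .
\]
On $\Omega_j^0$, the square matrix $\Gamma$ is standard given $R$ and the data vectors.

Given $\cF_j$ and $R$, the variables $\langle W_i,X_j^+\rangle$ and $\eta_{lj}$ are centered and jointly Gaussian, and $(\eta_{lj})_{l<j}$ is standard. Since $\E[Y_j^-(X_j^+)^\top\mid R]=\rho R/2$, their cross-covariance matrix is $\theta I+\Lambda$, where
\[
\Lambda=\frac\rho2\Psi_{<j}^\top RW-\theta I
=\frac{\rho c^2}2\Big(\frac{(Y^+_{<j})^\top RX^-_{<j}}d-\frac\rho2I\Big)-\frac{\rho c}{2\sqrt d}\,\Psi_{<j}^\top R\,\Phi_{<j}\Sigma^{-1/2}\Gamma .
\]
The $g_{ij}$ drop out of multilinear expectations. In Wick's formula, distinct entries of $\eta$ cannot pair with each other. Hence, for $F\subset[j-1]$,
\begin{equation}\label{eq:wick}
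\E\Big[\prod_{i\in F}(\xi_{ij}\eta_{ij}-\theta)\,\Big|\,\cF_j,R\Big]=\per\Lambda_F,
\end{equation}
the permanent of the principal submatrix indexed by $F$.

The first part of $\Lambda$ is a centered sample covariance. In the second, $\Gamma$ is multiplied by a matrix of norm at most $\rho/\sqrt d$. So the following event $\Omega_j\subset\Omega_j^0$ holds w.h.p.:
\[
\|W\|\le C,\qquad2\lambda^2\|\Lambda\|_{\max}^2\le x/k,\qquad2\lambda^2\|\Lambda\|^2\le x,\qquad\text{where }x=\frac{C\lambda^2tk\log n}d .
\]
The bound on $ks$ gives $x\le n^{-1/2}$ and $kx^2\le C\log^{-5}n$.

\medskip\noindent\textbf{Step 3: removing the clipping.}
Let $q_j$ be the law of $(h_{ij})_{i<j}$ given $\cF_j$. Put $z_i=\lambda\xi_{ij}\eta_{ij}$ and define the signed measure
\[
\tilde q_j(h)=\E\Big[1_{\Omega_j}\prod_{i<j}\frac{1+h_iz_i}2+1_{\Omega_j^c}\,\pi_j(h)\,\Big|\,\cF_j\Big].
\]
The product has $\ell_1$ norm $\prod_i\max\{1,|z_i|\}$. With $v_i=|z_i|1\{|z_i|>1\}$, it therefore differs from its clipped version by at most $2(\prod_i(1+v_i)-1)$ in $\ell_1$.

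For a small constant $c_1\ge\lambda$, we have $v_i\le e^{-c_1/\lambda}\exp(2c_1|\xi_{ij}\eta_{ij}|)$. On $\Omega_j$, the Gaussian vector $(\langle W_i,X_j^+\rangle,g_{ij},\eta_{ij})_{i<j}$ has bounded conditional covariance. So $\E[1_{\Omega_j}\prod_{i\in F}v_i]\le(2e^{-c_1/\lambda})^{|F|}$. Since $1/\lambda\asymp\log^2n$, summing over $F\neq\emptyset$ gives
\[
\E\|q_j-\tilde q_j\|_1\le Cn^{-10}.
\]

For $0\le y\le4^k$ we have $y\log y-y+1\le\min\{(y-1)^2,Ck|y-1|\}$. For any real $y'$, this is at most $4(y'-1)^2+2Ck|y-y'|$: use the first bound if $|y-1|\le2|y'-1|$, and the second otherwise. Since $\pi_j\ge4^{-k}$, it follows that
\[
\KL(q_j\|\pi_j)\le4\sum_h\frac{(\tilde q_j(h)-\pi_j(h))^2}{\pi_j(h)}+Ck\|q_j-\tilde q_j\|_1 .
\]
Now write $(1+h_iz_i)/(1+h_i\mu)=1+(z_i-\mu)h_i/(1+h_i\mu)$. Under $\pi_j$, the functions $h_i/(1+h_i\mu)$ are independent and centered, with variance $1/(1-\mu^2)\le2$. By \eqref{eq:wick},
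\begin{equation}\label{eq:KL}
\E\,\KL(q_j\|\pi_j)\le4\sum_{F\ne\emptyset}(2\lambda^2)^{|F|}\,\E\big(\E[1_{\Omega_j}\per\Lambda_F\mid\cF_j]\big)^2+Cn^{-9}.
\end{equation}

\medskip\noindent\textbf{Step 4: sets with at least two elements.}
An $r\times r$ matrix $M$ satisfies $|\per M|\le r!\,\|M\|_{\max}^r$. It also satisfies $|\per M|\le\|M\|^r$ (Gurvits; see \cite{AH}). On $\Omega_j$ these two bounds give
\[
\sum_{|F|=r}(2\lambda^2)^r(\per\Lambda_F)^2\le\min\Big\{r!\,x^r,\frac{(kx)^r}{r!}\Big\}\le\min\big\{r!\,x^r,(kx^2)^{r/2}\big\}.
\]
Use the first bound for $2\le r\le\log n$ and the second for larger $r$. The sets with $|F|\ge2$ contribute at most $Cx^2+n^{-10}$ to \eqref{eq:KL}.

\medskip\noindent\textbf{Step 5: singletons.}
Here we must average over $R$. Given $\cF_j$, its mean is $\bar R=\E[R\mid X_{<j},Y_{<j}]$, because the other variables in $\cF_j$ are generated from these with independent randomness. On $\Omega_j^0$,
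\[
\E[\Lambda_{ii}\mid\cF_j]=\frac{\rho c^2}{4d}(Y_i+\Upsilon_i)^\top\bar R\,(X_i-\Xi_i)-\theta-\frac{\rho c}{2\sqrt d}\,\Psi_i^\top\bar R\,\Phi_{<j}\Sigma^{-1/2}\Gamma_i .
\]
Each term containing $\Upsilon_i$, $\Xi_i$ or $\Gamma_i$ is conditionally a centered Gaussian. By Lemma \ref{lem:post} i), it has $L^2$ norm at most $Ct/\sqrt d$. What remains is $\frac{\rho c^2}4(Y_i^\top\bar RX_i/d-\rho)$, which is controlled by Lemma \ref{lem:post} iii). Also, $\E[\Lambda_{ii}^21_{\Omega_j^0\setminus\Omega_j}]\le Cn^{-5}$ by the Cauchy--Schwarz inequality. Therefore
\[
\E\big(\E[1_{\Omega_j}\Lambda_{ii}\mid\cF_j]\big)^2\le Ct^2\Big(\frac{t^2k^2}{d^2}+\frac1d\Big)+Cn^{-5}.
\]

\medskip\noindent\textbf{Step 6: summation.}
By the chain rule and convexity, the KL divergence of the inlier block from its target law is at most
\[
\sum_{j\le k}\E\,\KL(q_j\|\pi_j)\le C\lambda^2\Big(\frac{t^4k^4}{d^2}+\frac{t^2k^2}d\Big)+Ckx^2+Cn^{-3}.
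\]
We have $t^2k^2/d\le C\log n$ and $\lambda\asymp\log^{-2}n$, so the right side is at most $C\log^{-2}n$. Pinsker's inequality and Step 1 complete the proof. \qed

\end{document}
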